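# Sparse Signal Reconstruction Under the Unique Representation Property: NP-Hardness Under Randomized Reductions at Any Constant Oversampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— An $m\times n$ system has the unique representation property (URP) if any $m$ of its columns are independent. Gorodnitsky and Rao showed that such a system determines every signal with $k<m/2$ nonzero entries. We show that computing this signal is intractable in the worst case. Unless NP = RP, there is no constant $C$ for which a polynomial-time algorithm reconstructs all $k$-sparse signals from all URP systems with $m\ge Ck$. This holds for noise-free data, for signals with entries 0 and 1, and for systems in which any $m/2$ columns are polynomially conditioned. Under the randomized exponential time hypothesis, and without the conditioning requirement, even $m\ge(k\log n)^C$ measurements are not enough. The same construction proves NP-hardness, under randomized reductions, of decoding linear codes within any constant fraction of their minimum distance, and of the unique shortest vector problem with any constant gap.**

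## I. Introduction

Reconstruction of a sparse signal from limited data raises two questions: whether the data determine the signal, and whether it can be computed. Gorodnitsky and Rao [1] answered the first under one hypothesis. If any $m$ columns of the $m\times n$ system matrix are independent, a signal with fewer than $m/2$ nonzero entries is the unique maximally sparse solution. They called this hypothesis the unique representation property (URP). It later became the spark condition [2]. For the second question they proposed the re-weighted minimum norm algorithm FOCUSS, which reaches the signal when initialized close enough to it.

The known guarantees for reconstructing all sparse signals efficiently require more than the URP. Prony's method uses algebraic structure, and $l_1$ minimization uses conditions such as restricted isometry [3]. For arbitrary matrices, prediction guarantees are known when the support is random [4]. We ask whether the URP alone suffices, possibly with many more than $2k$ measurements for $k$ nonzero entries.

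The standard hardness results do not decide this. Finding the sparsest solution is NP-hard [5] and hard to approximate [6], but the matrices in these reductions are not required to have the URP. A small perturbation gives a matrix the URP, but it destroys the exact sparse solution, and the data cannot be corrected without knowing that solution. The lower bounds of [7]–[9] concern noisy data or approximate fitting. Computing the spark is hard [10], but this says nothing about a matrix already known to have the URP. Reed–Solomon decoding, a finite-field URP problem, is NP-hard when $k$ is very close to $m$ [11], far outside the uniqueness range.

The same boundary appears in coding theory and in the geometry of numbers. Dumer, Micciancio, and Sudan [12] proved hardness of decoding $(1/2+\epsilon)d$ errors in a code of minimum distance $d$. Their method needs many codewords near the received word, so it cannot pass below $d/2$. For Euclidean lattices, bounded distance decoding was known to be NP-hard above $1/\sqrt2$ times the minimum distance [13]. The unique shortest vector problem was known to be NP-hard for gaps $1+o(1)$ [14]. Larger gaps were obtained for $l_p$ norms with $p>2$ [15]. To our knowledge, NP-hardness below half the minimum distance was open for real systems, for codes, and for Euclidean lattices.

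In this paper we prove hardness at every constant fraction of the uniqueness bound. We encode a Boolean formula in a subspace that has one sparse direction, with every other direction much denser. The construction has two parts. A random basic system has a single valid 0–1 solution, and its solution subspaces occupy more coordinates as their dimension grows. A lift to symmetric arrays then multiplies these support sizes together.

Several ingredients come from earlier work. Auxiliary systems with many short solutions and no much shorter ones are used in [12]. Austrin and Khot [16] separated rank-one matrices in a tensor code from those of higher rank by their weight. Bhattiprolu, Guruswami, Lee, and Ren [17] developed this idea through generalized Hamming weights, and treated real subspaces using kernels of random matrices. Our lift is a signed form of the Sherali–Adams lift [18]. High-degree linearization was used to exclude low-rank solutions in [19]. We isolate a solution by the methods of [20], [21].

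The new step is to bound the weight of every competitor of the true solution. Fixing one wrong index of an array leaves a problem with no valid solution. Every further slice then has high rank, and the resulting support sizes multiply.

The paper is organized as follows. Section II gives definitions, and Section III states the main results. Section IV describes the construction, which is analyzed in Section V. In Section VI we convert it into a URP system. Section VII treats codes and lattices, and Section VIII states the limits of the results.

## II. Problem Formulation

We consider the real system

$$Ax=b,\tag{1}$$

where $A$ is $m\times n$. The *weight* of a vector is its number of nonzero entries. Logarithms are to base 2, and $\|\cdot\|$ is the 2-norm.

*Definition:* An instance of *URP reconstruction* consists of an integer matrix $A$, an integer vector $b$, and an integer $k$ with $2k<m<n$. It is promised that any $m$ columns of $A$ are linearly independent and that (1) has a solution $x^*\in\{0,1\}^n$ of weight $k$. The task is to find $x^*$.

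By [1, Theorem 1], every other real solution has weight greater than $m-k$. An algorithm *solves* a class of instances if it returns $x^*$ with probability at least $2/3$ on each of them. Running time is measured against the bit length of the input.

We use three standard hypotheses.

- **H1:** NP $\ne$ RP.
- **H2:** 3SAT has no randomized algorithm with running time $2^{(\log N)^{O(1)}}$ on formulas with $N$ clauses.
- **H3** (randomized exponential time hypothesis): For some $c>0$, 3SAT has no randomized algorithm with running time $O(2^{cv})$ on formulas with $v$ variables.

By the sparsification lemma [22], H3 also excludes running time $2^{o(N)}$ on formulas with $N$ clauses.

The *support* of a subspace is the set of coordinates at which some vector in it is nonzero. The *generalized Hamming weight* $d_u(\mathcal B)$ is the smallest support size of a $u$-dimensional subspace of $\mathcal B$ [23]. It is infinite if there is no such subspace, and it is nondecreasing in $u$.

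## III. Hardness of Finding the Unique Sparse Solution

*Theorem 1:* Fix $C\ge2$ and $0<\epsilon<1$. No randomized polynomial-time algorithm solves URP reconstruction on any one of the following classes, under the hypothesis indicated:

i) all instances with $m\ge Ck$, under H1;

ii) all instances with $m\ge k\,2^{(\log n)^{1-\epsilon}}$, under H2;

iii) all instances with $k\le m^{\epsilon}$ and $m\ge n^{1/(\log\log n)^2}$, under H3.

Under H3, the same is true of the class with $m\ge(k\log n)^C$.

*Proof:* See Section VI.

The theorem applies to FOCUSS with any weights and initialization computed efficiently from the input, provided the number of iterations and the precision are polynomially bounded. Part iii) should be compared with Gaussian matrices, for which $O(k\log n)$ measurements suffice [3].

The next result shows that part i) does not depend on exponentially ill-conditioned columns.

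*Theorem 2:* For every $C\ge4$ there is a constant $c$ such that Theorem 1 i) holds for the instances that also satisfy

$$\|Av\|\ge n^{-c}\|A\|\,\|v\|\quad\text{for every }v\text{ of weight at most }m/2.\tag{2}$$

*Proof:* See Appendix B.

For these systems, any $x$ of weight at most $k$ satisfies $\|x-x^*\|\le n^c\|Ax-b\|/\|A\|$. The signal is therefore identifiable at a polynomial signal-to-noise ratio, yet hard to compute from exact data.

## IV. The Construction

We work over a field $\mathbb F$, which is either $\mathbb R$ or a fixed finite field $\mathbb F_q$. Finite fields are needed only in Section VII.

The input is a 3SAT formula with $N$ clauses. The parameters are integers $s,\gamma,t$ satisfying

$$\gamma\ge3,\qquad 2\le t\le s/20,\qquad 8^{\lceil N/s\rceil}\le s^\gamma.\tag{3}$$

Over $\mathbb F_q$ we also require $s\ge q$.

### A. The Basic System

Divide the clauses into $s$ groups of at most $\lceil N/s\rceil$ clauses. A *label* of a group consists of an assignment to the variables of that group which satisfies its clauses, together with a *tag* in $\{1,\dots,L\}$, where $L=s^{3\gamma+1}$.

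The labels of one group form a *block*, and we regard the blocks as disjoint. If a block is empty, the formula is unsatisfiable and we stop. Let $\Omega$ be the set of all labels. By (3),

$$M=|\Omega|\le s^{4\gamma+2}.\tag{4}$$

A *selection* is a 0–1 vector in $\mathbb F^\Omega$ with exactly one 1 in each block. Write $\sigma(y)$ for the sum of the entries of $y$ in the first block. The *basic subspace* $\mathcal B\subseteq\mathbb F^\Omega$ is defined by four sets of homogeneous equations.

1) *Equal sums.* The entries of $y$ in each block sum to $\sigma(y)$.

2) *Consistency.* If a variable occurs in two groups, the sum of $y$ over the labels that set it to true is the same in both blocks.

3) *Random checks.* We require $Gy=0$, where $G$ is $h\times M$ with independent entries. Over $\mathbb R$, take $h=\gamma s$, and let each entry be the difference of two independent uniform elements of $\{1,\dots,s\}$. Over $\mathbb F_q$, take $h=\lceil\gamma s\log_q s\rceil$ and uniform entries.

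4) *Isolation.* Over $\mathbb R$, impose one equation $r^Ty=\beta\sigma(y)$, with $r$ uniform in $\{1,\dots,2M\}^\Omega$ and $\beta$ uniform in $\{1,\dots,2Ms\}$. Over $\mathbb F_q$, choose $j$ uniformly in $\{1,\dots,Ms+1\}$ and impose $j$ equations of this form with uniform coefficients in $\mathbb F_q$.

All random choices are independent. By 2), any selection in $\mathcal B$ describes a satisfying assignment. The tags give a satisfying assignment enough freedom to pass the random checks.

### B. The Lifted System

Ordinary tensor products do not isolate a sparse vector. If $y'$ competes with $y$, then $y\otimes y'$ competes with $y\otimes y$ at the same ratio of weights. We therefore use symmetric arrays and force some of their entries to vanish.

An array of order $u$ is a function $Y:\Omega^u\to\mathbb F$. A *fiber* of $Y$ is a vector obtained by fixing all indices but one. Let $\mathcal T_u$ be the space of arrays of order $u$ such that

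- $Y$ is symmetric;
- every fiber of $Y$ lies in $\mathcal B$;
- $Y(c_1,\dots,c_u)=0$ whenever two indices are distinct labels of the same block.

If $a\in\mathcal B$ is a selection, then $a^{\otimes u}\in\mathcal T_u$.

A *transversal* is a set of $t$ labels from distinct blocks. Let $n$ be the number of transversals. The *lifted subspace* $\mathcal K\subseteq\mathbb F^n$ consists of the restrictions of the arrays in $\mathcal T_t$ to transversals. For $x\in\mathbb F^n$, let $\nu(x)$ be the sum of its entries over the transversals of the first $t$ blocks. Define

$$\mathcal K_0=\{x\in\mathcal K:\nu(x)=0\},\qquad k=\binom st,\qquad \Gamma=20^{-t}\prod_{u=1}^{t-1}\min(u,\gamma).\tag{5}$$

We have

$$kL^t\le n\le M^t\le s^{5\gamma t}.\tag{6}$$

Bases of $\mathcal K$ and $\mathcal K_0$ can be computed by Gaussian elimination in $s^{O(\gamma t)}$ bit operations. Over $\mathbb R$ these bases are rational.

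## V. Analysis

### A. The Basic System

*Lemma 1:* If the formula is satisfiable, then with probability at least $s^{-6\gamma}$ both of the following hold:

a) $d_u(\mathcal B)\ge\min(u,\gamma)\,s/10$ for every $u\ge1$;

b) $\mathcal B$ contains exactly one selection.

*Proof:* See Appendix A.

The selection has weight $s$, while a) only guarantees that other nonzero vectors have weight at least $s/10$. The gap will come from the growth of $d_u$ with $u$.

### B. Rank of the Slices

For $Y\in\mathcal T_u$, let $D(Y)\subseteq\mathcal B$ be the span of its fibers. The *slice* $Y_c$ is obtained by fixing one index at the label $c$. It is a scalar when $u=1$. By symmetry, $Y_c\ne0$ exactly when $c$ lies in the support of $D(Y)$.

For $u\ge2$, we have $Y_c\in\mathcal T_{u-1}$ and $D(Y_c)\subseteq D(Y)$. Moreover, every vector of $D(Y_c)$ vanishes at all labels other than $c$ in the block of $c$.

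*Lemma 2:* If $Y\in\mathcal T_u$ is nonzero and $D(Y)$ contains no selection, then $\dim D(Y)\ge u$.

*Proof:* The case $u=1$ is immediate. Let $u\ge2$.

Suppose the support of $D(Y)$ has at most one label in each block, and take a nonzero $y\in D(Y)$. Some block sum of $y$ is then nonzero. All block sums are equal, so $y$ has the same nonzero value at exactly one label of each block. A multiple of $y$ is therefore a selection, contrary to the assumption.

Hence the support contains two distinct labels $c,c'$ of one block. The slice $Y_c$ is nonzero and $D(Y_c)$ contains no selection, so $\dim D(Y_c)\ge u-1$ by induction. Every vector of $D(Y_c)$ vanishes at $c'$, and some vector of $D(Y)$ does not. Thus $\dim D(Y)\ge u$. □

### C. Uniqueness of the Sparse Direction

*Theorem 3:* Suppose a) and b) of Lemma 1 hold, and let $a$ be the selection in $\mathcal B$. Let $x^*\in\mathcal K$ be the restriction of $a^{\otimes t}$. Then $x^*$ is a 0–1 vector of weight $k$ with $\nu(x^*)=1$, and a satisfying assignment can be read from its support. Every vector of $\mathcal K$ that is not a multiple of $x^*$ has weight at least $\Gamma k$.

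*Proof:* The support of $x^*$ consists of the $t$-subsets of the $s$ labels selected by $a$. This gives the assertions about $x^*$.

Any vector of $\mathcal K$ that is not a multiple of $x^*$ is the restriction of some $Y\in\mathcal T_t$ that is not a multiple of $a^{\otimes t}$. We count sequences $(c_1,\dots,c_t)$ of labels from distinct blocks with $Y(c_1,\dots,c_t)\ne0$.

*The first label.* If every fiber of $Y$ were a multiple of $a$, then $Y$ would be a multiple of $a^{\otimes t}$. Choose a fiber $y$ that is not. The vector $y-\sigma(y)a$ is a nonzero element of $\mathcal B$, so its weight is at least $s/10$.

Its block sums are zero. Each block on which it is nonzero therefore has a nonzero entry at a label not selected by $a$. Hence at least half of its nonzero entries are at unselected labels, where it agrees with $y$. This gives at least $s/20$ unselected labels $c_1$ with $Y_{c_1}\ne0$.

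*The remaining labels.* Suppose $1\le j<t$ and $c_1,\dots,c_j$ have been chosen from distinct blocks so that the repeated slice $Y'=Y_{c_1\cdots c_j}$ is nonzero. Its order is $u=t-j$.

Every vector of $D(Y')$ vanishes at the label that $a$ selects in the block of $c_1$. Thus $a\notin D(Y')$, and by b), $D(Y')$ contains no selection. Lemma 2 gives $\dim D(Y')\ge u$, so the support of $D(Y')$ has at least $\min(u,\gamma)s/10$ labels.

In the blocks already used, this support can contain only $c_1,\dots,c_j$. Since $j\le s/20$, at least $\min(u,\gamma)s/20$ of its labels lie in new blocks. Each is a choice of $c_{j+1}$ that leaves a nonzero slice.

The number of sequences is therefore at least

$$\frac s{20}\prod_{u=1}^{t-1}\frac{\min(u,\gamma)\,s}{20}=\Gamma s^t.$$

Each transversal accounts for at most $t!$ sequences, and $s^t/t!\ge k$. □

In particular, every nonzero vector of $\mathcal K_0$ has weight at least $\Gamma k$.

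## VI. Conversion to a URP System

We now prove Theorem 1. Throughout this section $\mathbb F=\mathbb R$.

### A. The Matrix and the Data

Compute a rational $x_1\in\mathcal K$ with $\nu(x_1)=1$, abandoning the trial if there is none. Let $P$ be the orthogonal projector onto $\mathcal K_0^\perp$, which is a rational matrix. Put

$$m=\lceil\Gamma k\rceil-1,\qquad Q=100\,m\,n^m.$$

Since $\Gamma<L^t$, (6) gives $m<n$. Our parameters will have $\Gamma\ge4$, so $m>2k$. Draw an $m\times n$ matrix $R$ with independent entries uniform in $\{1,\dots,Q\}$, and set

$$A=RP,\qquad b=Ax_1.\tag{7}$$

Multiplying both by a common denominator makes them integral. The whole computation takes time $s^{O(\gamma t)}$.

Suppose the conclusions of Lemma 1 hold. Then $x^*-x_1\in\mathcal K_0=\ker P$, so $b=Ax^*$ exactly, although $x^*$ was not used in computing $b$.

By Theorem 3, any $m$ columns $P_J$ of $P$ are independent. Hence $\det(RP_J)$ is a nonzero polynomial of degree $m$ in the entries of $R$. By the Schwartz–Zippel lemma it vanishes with probability at most $m/Q$. There are at most $n^m$ sets $J$, so $A$ has the URP with probability at least $0.99$.

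Now suppose a polynomial-time algorithm solves a class containing these instances. Run it on (7) for its allotted time, read an assignment from its output, and test that assignment against the formula. An unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $s^{-6\gamma}/2$. Repeating the trial decides 3SAT in randomized time

$$s^{O(\gamma t)}.\tag{8}$$

### B. Choice of the Parameters

We may assume that $N$ is large. Each of the following choices then satisfies (3).

*Part i).* Take $s=N$ and $\gamma=t$. Then $\Gamma=20^{-t}(t-1)!$, which tends to infinity with $t$. Choose a constant $t$ for which $\Gamma\ge C+2$. Then $m\ge Ck$, and (8) is polynomial in $N$. This contradicts H1.

*Part ii).* Take $s=N$, $\gamma=40$, and $t=\lceil(\log N)^\ell\rceil$, where the constant $\ell>0$ satisfies $(1+1/\ell)(1-\epsilon)<1$. By (5), $\Gamma=\Omega(2^t)$. By (6), $\log n=O(t^{1+1/\ell})$, so $(\log n)^{1-\epsilon}=o(t)$. The instances belong to class ii), and (8) is quasi-polynomial in $N$. This contradicts H2.

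*Part iii).* Take

$$s=\lceil N/\log^2N\rceil,\qquad\gamma=\lceil4\log s\rceil,\qquad t=\lfloor s/\log\log s\rfloor.$$

The last condition of (3) holds because $3\log^2N+3\le4\log^2s$ for large $N$. We have

$$\log\Gamma\ge(t-\gamma)\log\gamma-t\log20\ge\tfrac12\,t\log\log s,$$

$$\log k\le t\log(es/t)=O(t\log\log\log s).$$

Thus $k=m^{o(1)}$. By (6), $t\le\log n=O(t\log^2s)$, and consequently

$$\frac{\log n}{(\log\log n)^2}=O(t)=o(\log m).$$

The instances belong to class iii). They also satisfy $k\log n=m^{o(1)}$, which covers the last assertion of the theorem. The time (8) is $2^{O(N/\log\log N)}$. This contradicts H3. □

## VII. Relationship to Other Decoding Problems

Theorem 3 does not depend on the field, and its sparse vector has entries 0 and 1. These two facts carry the result over to codes and lattices. In both corollaries we use the parameters of Theorem 1 i), so that $\Gamma$ is an arbitrarily large constant. We also repeat trials and test assignments as in Section VI-A.

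*Corollary 1:* Fix a finite field $\mathbb F_q$ and $0<\rho<1/2$. Under H1, no randomized polynomial-time algorithm, given any linear code over $\mathbb F_q$ and a word within $\rho$ times its minimum distance of the code, finds the nearest codeword.

*Proof:* Choose $\Gamma>1/\rho$. Take the code $\mathcal K_0$ and any word $x_1\in\mathcal K$ with $\nu(x_1)=1$. If $\mathcal K_0=\{0\}$, then $x_1=x^*$ already. Otherwise the minimum distance is at least $\Gamma k$, and the codeword $x_1-x^*$ is at distance $k$ from $x_1$. It is the unique nearest codeword, and it reveals $x^*$. □

For a lattice, let $\lambda_1$ be the length of a shortest nonzero vector.

*Corollary 2:* Fix $1\le p<\infty$, $g>1$, and $0<\rho<1/2$, and measure lengths in the $l_p$ norm. Under H1, neither of the following problems has a randomized polynomial-time algorithm.

i) *Unique shortest vector:* Given a lattice in which every vector not parallel to a shortest one has length greater than $g\lambda_1$, find a shortest nonzero vector.

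ii) *Bounded distance decoding:* Given a lattice and a point within distance $\rho\lambda_1$ of it, find the nearest lattice vector.

*Proof:* Take $\mathbb F=\mathbb R$ and $\Gamma^{1/p}>\max(g,1/\rho)$. The Hermite normal form gives, in polynomial time, bases of $\mathcal K\cap\mathbb Z^n$ and $\mathcal K_0\cap\mathbb Z^n$ and an integer vector $x_1\in\mathcal K$ with $\nu(x_1)=1$.

The vector $x^*$ has length $k^{1/p}$, and the integer vectors parallel to it are its integer multiples. Every other integer vector of $\mathcal K$ has weight at least $\Gamma k$, and hence length at least $(\Gamma k)^{1/p}$. For i), use the first lattice, whose shortest vectors are $\pm x^*$. For ii), use the second lattice with target $x_1$ and argue as in Corollary 1. □

## VIII. Limits of the Results

The results are worst-case statements, and the reductions are randomized. They do not assert that any particular sensor array or head model is hard. They show that, under the stated hypotheses, an efficient reconstruction guarantee for all sparse signals in these ranges must use more about the matrix than the URP.

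The conditioning bound (2) is proved only for constant $m/k$. We do not obtain hardness when $m/k$ is a fixed power of $n$, or when $k$ and $m$ are both proportional to $n$.

## Appendix A
## Proof of Lemma 1

Let $\theta$ be the largest probability with which an entry of $G$ takes any one value. It equals $1/s$ over $\mathbb R$ and $1/q$ over $\mathbb F_q$. In both cases

$$h\ge\gamma s,\qquad\theta^h\le s^{-\gamma s}.\tag{A.1}$$

*i) Generalized weights.* Fix $1\le u\le\gamma$ and put $z=\lfloor us/10\rfloor\le h/10$. Suppose a $u$-dimensional subspace of $\ker G$ has support size at most $z$. Then some $z$ columns of $G$ have rank at most $z-u$, so $u$ of them lie in the span $W$ of the other $z-u$.

A vector of $W$ is determined by a suitable set of at most $z$ coordinates. An independent random column therefore lies in $W$ with probability at most $\theta^{h-z}$, as observed by Odlyzko [24]. There are at most $\binom Mz\binom zu\le(2M)^z$ choices of the columns, and $2M\le s^{5\gamma}$. The probability of such a subspace is thus at most

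$$(2M)^z\theta^{u(h-z)}\le s^{0.5u\gamma s-0.9u\gamma s}=s^{-0.4u\gamma s}.\tag{A.2}$$

The sum over $u$ is less than $0.01$. Since $\mathcal B\subseteq\ker G$ and $d_u$ is nondecreasing, a) holds outside this event.

*ii) Existence of a selection.* Let $\pi_j$ be the probability that a sum of $j$ independent entries is zero. We claim that zero is a most likely value of this sum, and that

$$\pi_j\le\pi_s^{j/s}\quad(0\le j\le s),\qquad\pi_s^{-h/s}\le s^{3\gamma}.\tag{A.3}$$

Over $\mathbb F_q$, this follows from $\pi_0=1$ and $\pi_j=1/q$ for $j\ge1$.

Over $\mathbb R$, the characteristic function $\psi$ of an entry is a squared modulus, so $\psi\ge0$. Fourier inversion shows that no value is more likely than zero, and that

$$\pi_j=\int_0^1\psi(2\pi\omega)^j\,d\omega.$$

Jensen's inequality gives the first bound in (A.3). A sum of $s$ entries takes fewer than $2s^2\le s^3$ values, which gives the second.

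Fix a satisfying assignment. It is represented by $L^s$ selections, which differ only in their tags and satisfy equations 1) and 2). Let $X$ count those in $\ker G$, so that $\mathbb EX=L^s\pi_s^h$.

Suppose two of these selections share $o$ labels. Given the columns used by the first, the second involves $s-o$ independent new columns. Both lie in $\ker G$ with probability at most

$$(\pi_s\pi_{s-o})^h\le\pi_s^{2h}\,\pi_s^{-ho/s}\le\pi_s^{2h}s^{3\gamma o}.$$

Two independent random choices of tags agree in each block independently with probability $1/L$. Hence

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\Bigl(1+\frac{s^{3\gamma}}L\Bigr)^s=\Bigl(1+\frac1s\Bigr)^s\le e.$$

By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge1/e$. Thus, with probability at least $0.35$, the bounds of step i) hold and the family $\mathcal F$ of all selections satisfying 1)–3) is nonempty. Fix such a $G$.

*iii) Isolation.* The isolation lemma [21] states that if the elements of an $M$-set receive independent uniform weights in $\{1,\dots,2M\}$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$. Over $\mathbb R$, apply it to $\mathcal F$. The number $\beta$ equals that minimum with probability $1/(2Ms)$. Hence b) holds with probability at least $1/(4Ms)$.

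Over $\mathbb F_q$, put $F=|\mathcal F|\le M^s$. With probability $1/(Ms+1)$, the chosen $j$ satisfies $2F\le q^j<2qF$. Distinct selections pass the $j$ equations pairwise independently, each with probability $q^{-j}$. Exactly one passes with probability at least

$$Fq^{-j}(1-Fq^{-j})\ge\frac1{4q}.$$

In either case, the overall probability is at least $0.35/(8Ms^2)$. By (3) and (4), this is at least $s^{-6\gamma}$. □

## Appendix B
## Proof of Theorem 2

We use the instances of Theorem 1 i), in which $\gamma=t$ is constant. Here "poly" denotes a positive quantity bounded by $s^{O(1)}$, with exponent depending only on $t$. Note that $s\le n\le\text{poly}$. We repeat the analysis, counting entries of size at least $1/\text{poly}$ in place of nonzero entries.

*i) Generalized weights.* Put $\tau=1/(4hMs)$. Step i) of Appendix A can be strengthened, with the same failure probability, to the following statement.

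(∗) Let $D\subseteq\ker G$ have dimension $u\le\gamma$, and let $Z\subseteq\Omega$. If $|y(c)|\le\tau\|y\|_\infty$ for all $y\in D$ and $c\notin Z$, then $|Z|\ge us/10$.

To see this, note that any real subspace has a basis $y_i$ and coordinates $c_i$ such that $y_i(c_j)=\delta_{ij}$ and $\|y_i\|_\infty=1$. One chooses a maximal minor of largest modulus in a basis matrix and applies Cramer's rule.

Suppose (∗) fails, and enlarge $Z$ to size $z=\lfloor us/10\rfloor$. Choose such a basis of $D$. The labels $c_1,\dots,c_u$ lie in $Z$. Since $Gy_i=0$, each of the corresponding columns is within $\tau Ms=1/(4h)$, in the maximum norm, of the span $W$ of the other $z-u$ columns in $Z$.

Now choose such a basis $w_i$ of $W$, with coordinates $j_i$. Any vector $g$ that close to $W$ satisfies

$$\Bigl\|g-\sum_ig(j_i)w_i\Bigr\|_\infty\le\frac{z+1}{4h}<\frac12.$$

If $g$ is integral, it is determined by its at most $z$ entries $g(j_i)$. Hence (A.2) applies unchanged.

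From now on, assume (∗) and assume that $a$ is the only selection in $\mathcal B$.

*ii) Slices.* Let $\mathcal B'$ be the subspace of $\mathcal B$ that vanishes at some fixed label selected by $a$. It contains no selection. It is defined by integer equations whose coefficient vectors have 1-norm at most some $\Lambda\le\text{poly}$. Put $\kappa=1/(4\Lambda M)$.

Every $y\in\mathcal B'$ with $\|y\|_\infty=1$ has two entries of modulus at least $\kappa$ in one block. Otherwise, let $a'$ select an entry of largest modulus in each block. Then $\|y-\sigma(y)a'\|_\infty\le M\kappa$, so $|\sigma(y)|\ge1/2$. Each defining linear form of $\mathcal B'$ takes at $a'$ an integer value of modulus at most $2\Lambda M\kappa<1$. This gives $a'\in\mathcal B'$, a contradiction.

Let $Y\in\mathcal T_u$, with $u<t$, satisfy $\|Y\|_\infty=1$ and $D(Y)\subseteq\mathcal B'$. Take a fiber $y_1$ of largest maximum norm, and labels $c_1,c_1'$ of one block at which it has modulus at least $\kappa$. The slice $Y_{c_1}$ has norm at least $\kappa$, and its fibers vanish at $c_1'$. Repeating this inside the slice gives fibers $y_1,\dots,y_u$ of $Y$ with

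$$|y_i(c_i')|\ge\kappa^u,\qquad y_j(c_i')=0\quad(j>i).$$

The matrix $[y_j(c_i')]$ is triangular, has constant order, and has entries of modulus at most 1. Its inverse is therefore polynomially bounded. Thus the $y_i$ are independent, and

$$\sum_i|\alpha_i|\le\text{poly}\cdot\Bigl\|\sum_i\alpha_iy_i\Bigr\|_\infty\quad\text{for all }\alpha.$$

Also $|y_i(c)|\le\|Y_c\|_\infty$ for every $c$. Applying (∗) to the span of the $y_i$ shows that at least $us/10$ labels satisfy $\|Y_c\|_\infty\ge1/\text{poly}$.

*iii) The first label.* Let $Y\in\mathcal T_t$ restrict to a vector of $\mathcal K_0$, with $\|Y\|_\infty=1$. Define $Ey=\sigma(y)a$. Fibers have equal block sums, so $\nu=0$ gives $E^{\otimes t}Y=0$. Therefore

$$Y=\sum_{j=1}^t\bigl(E^{\otimes(j-1)}\otimes(I-E)\otimes I^{\otimes(t-j)}\bigr)Y.$$

Since $\|Ey\|_\infty\le M\|y\|_\infty$, some fiber $y$ has $\|y-Ey\|_\infty\ge1/(tM^t)$.

By (∗), at least $s/10$ entries of $y-Ey$ have modulus at least $1/\text{poly}$. Its block sums vanish. A large entry at a selected label thus forces an entry at least $1/M$ times as large at an unselected label of the same block. Hence at least $s/20$ unselected labels $c_1$ satisfy $\|Y_{c_1}\|_\infty\ge1/\text{poly}$.

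The count in Theorem 3 now applies, using step ii) for each later label. There are only $t$ stages, so the losses remain polynomial. We conclude that every $v\in\mathcal K_0$ has at least $\Gamma k$ entries of modulus at least $\|v\|_\infty/\text{poly}$.

*iv) The matrix.* Let $v$ be a unit vector of weight at most $m$, and put $v'=v-Pv\in\mathcal K_0$. If $\|v'\|\le1/2$, then $\|Pv\|\ge1/2$. Otherwise, since $m<\Gamma k$, the vector $v'$ has an entry of modulus at least $1/\text{poly}$ outside the support of $v$. In both cases $\|Pv\|\ge\eta$, for some $\eta=1/\text{poly}$.

Put $\varepsilon=\eta^2/(10^4n^5)$. The unit vectors of weight at most $m/2$ have an $\varepsilon$-net, consisting of such vectors, of size at most $(3n/\varepsilon)^{m/2}$.

For a net point $v$, some entry of $Pv$ has modulus at least $\eta/n$. Each entry of $RPv$ therefore has modulus at most $2n\varepsilon Q$ with probability at most

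$$4n^2\varepsilon/\eta+1/Q\le5n^2\varepsilon/\eta$$

for large $N$. The rows of $R$ are independent. The probability that $\|RPv\|\le2n\varepsilon Q$ at some net point is thus at most $(75n^5\varepsilon/\eta^2)^{m/2}<0.01$.

Finally, $\|RP\|\le nQ$. Outside the event just bounded, every unit vector of weight at most $m/2$ satisfies

$$\|RPv\|\ge n\varepsilon Q\ge\varepsilon\|RP\|.$$

This is (2), which is unaffected by clearing denominators. The rest of the reduction in Section VI is unchanged. □
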